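\documentclass[amsmath,amssymb,pra]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{\mathrm{T}}

\begin{document}

\title{Detectability threshold of the spectral method in random regular graphs: \\ A short proof from the non-backtracking determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kawamoto and Kabashima used the replica method to locate the detectability threshold of spectral bisection in two-block random regular graphs.
We give a short proof of their formulas for the second-smallest Laplacian eigenvalue and for the overlap of its eigenvector with the planted partition.
It covers every degree $c\ge3$, unequal modules, and the critical point.
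We estimate the coefficients of a determinant, in whose second moment most terms cancel under an exchange of two half-edges.
Hurwitz's theorem then gives the number and the positions of the outlying eigenvalues together.
The proof needs neither long-walk counts nor an expansion in the inverse graph size, and it does not assume Friedman's theorem.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

Spectral bisection splits a graph according to the second eigenvector of its Laplacian.
A natural test of the method is to plant two modules in a random graph and ask how weak they can be before the eigenvector loses them.
The answer is called the \textit{detectability threshold}.
In sparse graphs it is delicate, because an outlying eigenvalue can be created by a small part of the graph.

Kawamoto and Kabashima \cite{KK} treated this question by the replica method.
Their exact result concerns random regular graphs, for which they found the threshold, the second-smallest eigenvalue, and the mean of its eigenvector on each module.
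This is the result proved here.
Their estimates for fluctuating degrees rest on a further approximation, the effective medium approximation, and we make no claim about those.

The difficulty is to exclude unwanted eigenvalues outside the spectral band.
Without modules, this is Friedman's theorem \cite{Friedman}, which was reproved by Bordenave \cite{Bordenave} through the trace method and by Chen, Garza-Vargas, Tropp, and van Handel \cite{CGTV} through the polynomial method.
For regular graphs with modules, the number of outliers was conjectured in \cite{BMR}.
The closest work is that of Bowen \cite{Bowen}, who counts and locates the outliers in a permutation model of even degree.
He shows that expected traces are rational in $1/N$, where $N$ is the graph size, extends their expansion to smooth test functions, finds the support of the first correction, and constructs approximate eigenvectors.
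This yields more than we prove in other directions, including tail bounds and strong convergence, but its extension to simple graphs is left open there.
Reference~\cite{Bowen} also announces work in progress with Embry that treats the outliers and their eigenvectors in the configuration model by the high-trace method.
What we offer is therefore a simpler proof, given directly for the ensemble of \cite{KK}.

We study $\det(1-tB)$, where $B$ is the non-backtracking matrix.
A long walk can wind repeatedly through a rare dense subgraph, which is why the trace method must first remove such subgraphs.
A term of the determinant uses each directed edge at most once, so no removal is needed.
The scheme of proving tightness of a characteristic polynomial and applying Hurwitz's theorem comes from Bordenave, Chafa\"{\i}, and Garc\'{\i}a-Zelada \cite{BCG}.
It was carried over to sparse directed graphs by Coste \cite{Coste} and by Coste, Lambert, and Zhu \cite{CLZ}.
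The cancellation by exchanging two indices is adapted from Lemma~4.3 of \cite{CLZ}.
Our addition is the tightness proof for undirected graphs with modules, where the matrix is not invariant under independent permutations of its rows and columns.

Sections~\ref{Model} and \ref{Result} define the ensemble and state the result.
The key estimate is derived in Sec.~\ref{Cancel}.
It gives the eigenvalue in Sec.~\ref{Eigenvalue} and the overlap in Sec.~\ref{Overlap}, and Sec.~\ref{Summary} is a summary.
Two appendices, which the main proof does not use, deal with the signs of the eigenvector elements.

\section{Two-block random regular graphs}\label{Model}

Fix an integer $c\ge3$ and put $q=c-1$.
The $N$ vertices form two modules $V_1,V_2$ of sizes $N_1,N_2$, with $N_r/N\to p_r\in(0,1)$.
The graph is uniform among the simple $c$-regular graphs with exactly $m$ edges between the modules, where $m/N\to\gamma$.
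Limits are taken as $N\to\infty$ along sizes for which such graphs exist, and ``whp'' means with probability tending to one.
Set
\begin{align}
\Gamma=1-\frac{\gamma}{c\,p_1p_2}\in[-1,1],\qquad T_{rs}=\Gamma\delta_{rs}+(1-\Gamma)p_s .
\end{align}
The stochastic matrix $T$ has eigenvalues $1$ and $\Gamma$.
Its entry $T_{rs}$ is the limiting fraction of the half-edges in $V_r$ that lead to $V_s$.

We use the pairing model.
Give each vertex $c$ half-edges, and let $M$ be uniform among the perfect matchings of the half-edges with exactly $m$ pairs between the modules.
Every simple graph arises from $(c!)^N$ matchings, so conditioning on simplicity recovers our ensemble.

After some pairs have been revealed, the rest of $M$ is uniform subject to the remaining number of pairs between the modules.
Hence \textit{the partner of a new half-edge, given its module, is uniform among the available half-edges of that module}.
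If only boundedly many pairs have been revealed, a new half-edge in $V_r$ is matched into $V_s$ with probability $T_{rs}+o(1)$.

By the \textit{broadcast tree} we mean the rooted $c$-regular tree in which, independently, each child of a vertex of type $r$ has type $s$ with probability $T_{rs}$.
The next lemma is the usual local description of the pairing model \cite{Bollobas}.

\begin{lemma}\label{local}
(a) The numbers of cycles of lengths $\ell=1,2,\dots$ converge jointly in law to independent Poisson variables $Z_\ell$ with means $q^\ell(1+\Gamma^\ell)/(2\ell)$.
For fixed $k$, whp no subgraph with at most $k$ edges has more edges than vertices.

(b) For fixed $k$, the empirical distribution of the radius-$k$ neighborhoods of the vertices of $V_r$, with their module labels, converges in probability to the law of the broadcast tree cut at depth $k$, with root type $r$.
\end{lemma}

\begin{pf}
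A prescribed set of boundedly many disjoint pairs is present with probability $\prod(T_{rs}+o(1))/(cNp_s)$, with one factor for each pair, $r$ and $s$ being the modules of its ends.
A fixed graph with $v$ vertices and $j$ edges thus has $O(N^{v-j})$ expected copies, which gives the second claim of (a).

A rooted, directed $\ell$-cycle through the modules $r_1,\dots,r_\ell$ can be chosen in $(1+o(1))\prod_i cqNp_{r_i}$ ways.
The expected number of $\ell$-cycles therefore tends to $q^\ell\Tr T^\ell/(2\ell)$.
In a joint factorial moment, tuples of vertex-disjoint cycles give the product of these means.
The other tuples have a union with more edges than vertices and contribute $O(1/N)$.
The method of moments gives (a).

For (b), reveal the neighborhoods of two independent uniform vertices of $V_r$.
Whp no vertex is met twice, and the two neighborhoods converge in law to independent broadcast trees.
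So the frequency of each neighborhood has the stated limiting mean and vanishing variance.
\end{pf}

By (a), the probability of simplicity tends to $\PP(Z_1=Z_2=0)>0$.
Anything that holds whp in the pairing model therefore holds whp in our ensemble.

\section{Spectral bisection and the detectability threshold}\label{Result}

Let $A$ be the adjacency matrix, with eigenvalues $c=\mu_1\ge\mu_2\ge\cdots$.
The Laplacian is $L=c-A$, and the normalized Laplacian is $L/c$, so they have the same eigenvectors.
The spectral method takes a minimizer $x$ of $x^\tp Lx$ subject to $x\perp\mathbf 1$ and $x^\tp x=N$.
This is an eigenvector for the second-smallest eigenvalue $\lambda_2=c-\mu_2$.

The planted vector $\sigma$ equals $\sqrt{N_2/N_1}$ on $V_1$ and $-\sqrt{N_1/N_2}$ on $V_2$, so that $\sigma\perp\mathbf 1$ and $\sigma^\tp\sigma=N$.
We choose the sign of $x$ so that $\sigma^\tp x\ge0$.

\begin{theorem}\label{main}
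The following limits hold in probability.

(i) If $\Gamma>1/\sqrt{c-1}$, then
\begin{align}
\lambda_2\to(1-\Gamma)\Bigl(c-1-\frac1\Gamma\Bigr),\qquad
\Bigl(\frac{\sigma^\tp x}{N}\Bigr)^2\to w:=\frac{c\,[(c-1)\Gamma^2-1]}{(c-1)^2\Gamma^2-1}>0 .
\end{align}

(ii) If $\Gamma\le1/\sqrt{c-1}$, then $\lambda_2\to c-2\sqrt{c-1}$ and $\sigma^\tp x/N\to0$.
\end{theorem}

Since $\lambda_2$ is bounded, its ensemble average has the same limit.
The mean of $x$ over a module is $\sigma^\tp x/N$ times the value of $\sigma$ there.
For $V_1$ it tends to $\sqrt{wp_2/p_1}$ in case (i) and to zero in case (ii), in agreement with the order parameter of \cite{KK}.
For equal modules, in the notation $c_{\rm out}=4\gamma$ and $c_{\rm in}=2c-c_{\rm out}$, the threshold is $c_{\rm in}-c_{\rm out}=2c/\sqrt{c-1}$.

\section{Cancellation in the non-backtracking determinant}\label{Cancel}

In this section and the next we work in the pairing model.
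Regard $M$ as a symmetric permutation matrix indexed by half-edges.
Put $K_{ef}=1$ if $e$ and $f$ are distinct half-edges of one vertex, and $K_{ef}=0$ otherwise.
The non-backtracking matrix is $B=MK$, and we study
\begin{align}
f_N(t)=\det(1-tB)=\sum_k a_kt^k .
\end{align}
Our goal here is to show that $\E a_k^2$ grows at exponential rate at most $q$ as long as $k$ is a small fraction of $N$.

We use the usual reduction of a graph to its kernel.
A \textit{core} is a set $H$ of edges that has no vertex of degree one, and $|H|$ is its number of edges.
Its vertices of degree at least three are its \textit{branch vertices}.
The edges of $H$ split into \textit{threads} whose inner vertices have degree two.
An \textit{open} thread has branch vertices at both ends, possibly the same one, and a \textit{closed} thread is a component that is a cycle.
Let $h(H)$ be the number of threads.
Counting ends shows that a core with $h_1$ open threads has at most $2h_1/3$ branch vertices.

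\begin{lemma}\label{cancel}
With $C_0=16(c!)^2$ and $H$ ranging over cores,
\begin{align}
\E a_k^2\le\E\sum_{|H|\le k+2}C_0^{\,h(H)} .
\end{align}
\end{lemma}

\begin{pf}
Expanding in principal minors and using the Cauchy--Binet formula, we have
\begin{align}
\E a_k^2=\sum_{I,J,I',J'}\E\bigl[\det M_{I,J}\det M_{I',J'}\bigr]\det K_{J,I}\det K_{J',I'},\label{four}
\end{align}
where $I,J,I',J'$ are sets of $k$ half-edges.
Call a half-edge \textit{lonely} if it belongs to exactly one of the four sets.

Suppose that two lonely half-edges belong to the same set and the same module.
Exchanging their names preserves the law of $M$.
It swaps two rows or two columns of one of $M_{I,J}$ and $M_{I',J'}$, and leaves the other unchanged.
The expectation in (\ref{four}) is then zero.
There are four sets and two modules, so we may keep only the terms with at most eight lonely half-edges.
For those terms, $|I\cup J\cup I'\cup J'|\le(4k+8)/2=2k+4$.

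We bound the remaining terms in absolute value, for a fixed $M$.
The minor $\det M_{I,J}$ is $\pm1$ if $J=M(I)$ and is zero otherwise.
In a nonzero term, the union of the four sets thus consists of the half-edges of a set $H$ of at most $k+2$ edges.

Because $K$ is block diagonal, $\det K_{J,I}$ vanishes unless $I$ and $J$ have equally many half-edges at every vertex.
In that case it is, up to sign, a product of one minor for each vertex.
The same holds for $I',J'$.
For a nonzero term this has three consequences.
\begin{itemize}
\item No vertex has degree one in $H$, since it would contribute a factor $K_{ee}=0$. So $H$ is a core.
\item At a vertex of degree two, with half-edges $e$ and $f$, the minors are $\pm1$. Moreover, $e\in I\Leftrightarrow f\in J$ and $f\in I\Leftrightarrow e\in J$, and likewise for $I',J'$.
\item At a branch vertex, each of the two minors is at most $c!$ in absolute value.
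\end{itemize}
The equivalences at vertices of degree two also hold for the two halves of an edge, since $J=M(I)$ and $J'=M(I')$.
Thus the membership of one half-edge in the four sets determines the membership of all half-edges of its thread.
Each core therefore arises from at most $16^{h(H)}$ nonzero terms, and each of them is at most $(c!)^{2h(H)}$ in absolute value.
\end{pf}

It remains to count cores.

\begin{lemma}\label{count}
For every $0<s<1/q$ there are $\delta>0$ and $C<\infty$ such that, for large $N$,
\begin{align}
\E\sum_{|H|\le2\delta N}C_0^{\,h(H)}s^{|H|}\le C .\label{coresum}
\end{align}
\end{lemma}

\begin{pf}
Let $p=\min(p_1,p_2)$ and take $\delta\le p/4$.
Describe a thread of length $\ell$ by its first half-edge, its last half-edge, and the $\ell-1$ turns that it takes, each of which has $q$ possibilities.
Together with $M$, a list of such descriptions determines the core.
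A core with $h_1$ open and $h_2$ closed threads has at least $h_1!\,h_2!$ lists in which the open threads come first.

Fix a list of total length at most $2\delta N$.
Follow its walks in order, revealing $M$ along the way, and stop with failure if a half-edge is used twice.
Each module always has at least $pN$ available half-edges.
The last step of each walk therefore hits the prescribed last half-edge with conditional probability at most $1/(pN)$.
After summing over lengths and turns, each thread with given ends contributes to (\ref{coresum}) a factor of at most
\begin{align}
\frac{C_0}{pN}\sum_{\ell\ge1}q^{\ell-1}s^\ell=:\frac{\kappa}{N},\qquad\kappa<\infty .
\end{align}

The two ends of a closed thread are at the same vertex, so they can be chosen in at most $c^2N$ ways.
The $2h_1$ ends of the open threads lie on at most $y=2h_1/3$ vertices.
There are at most $\sum_{b\le y}\binom Nb\le(eN/y)^y$ choices for this set of vertices, and then at most $(ch_1)^{2h_1}$ choices for the ends.
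Using $h_1!\ge(h_1/e)^{h_1}$ and $e(3e/2)^{2/3}<7$, we bound the left side of (\ref{coresum}) by
\begin{align}
\sum_{h_2\ge0}\frac{(c^2\kappa)^{h_2}}{h_2!}
\Biggl(1+\sum_{1\le h_1\le2\delta N}\Bigl[7c^2\kappa\,(h_1/N)^{1/3}\Bigr]^{h_1}\Biggr).
\end{align}
This is at most $2e^{c^2\kappa}$ once $7c^2\kappa(2\delta)^{1/3}\le1/2$.
\end{pf}

Since $s^{|H|}\ge s^{k+2}$ for $|H|\le k+2$, the two lemmas give, for large $N$,
\begin{align}
\E a_k^2\le Cs^{-k-2}\qquad(0\le k\le\delta N).\label{key}
\end{align}

\section{Second-smallest eigenvalue}\label{Eigenvalue}

We first recall the Ihara--Bass formula \cite{Bass}.
Let $\Phi$ be the $cN\times N$ incidence matrix of half-edges and vertices.
Then $K=\Phi\Phi^\tp-1$, $A=\Phi^\tp M\Phi$, and $\Phi^\tp\Phi=c$.
Write $1-tB=(1+tM)-tM\Phi\Phi^\tp$, and note that $\det(1+tM)=(1-t^2)^{cN/2}$ and $(1+tM)^{-1}M=(M-t)/(1-t^2)$.
The identity $\det(1-XY)=\det(1-YX)$ gives
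\begin{align}
f_N(t)=(1-t^2)^{(c/2-1)N}\prod_{j=1}^N(1-\mu_jt+qt^2).\label{IB}
\end{align}
The two zeros of $1-\mu t+qt^2$ lie on the circle $|t|=q^{-1/2}$ if $|\mu|\le2\sqrt q$.
Otherwise they are real, and exactly one is inside the circle.
So every eigenvalue of $B$ is real or has modulus $\sqrt q$.
Also, the zeros of $f_N$ in the disk
\begin{align}
D=\{t\in\mathbb C:|t|<q^{-1/2}\}
\end{align}
correspond, with multiplicity, to the eigenvalues $\mu=qt+1/t$ of $A$ outside the band $[-2\sqrt q,2\sqrt q]$.

Next, $\Tr B^k$ counts the closed, cyclically non-backtracking walks of length $k$.
For fixed $k$, Lemma~\ref{local}(a) shows that whp each of them winds around a single cycle.
A cycle of length $\ell\mid k$ carries $2\ell$ such walks.
Hence, jointly in law,
\begin{align}
\Tr B^k\to X_k:=\sum_{\ell\mid k}2\ell Z_\ell .\label{traces}
\end{align}

\begin{lemma}\label{limit}
For the topology of locally uniform convergence on $D$, the function $f_N$ converges in law to
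\begin{align}
F(t)=(1-qt)(1-q\Gamma t)\,e^{-g(t)},\qquad g(t)=\sum_{k\ge1}\bigl[X_k-q^k-(q\Gamma)^k\bigr]\frac{t^k}{k},
\end{align}
where $g$ is almost surely analytic in $D$.
\end{lemma}

\begin{pf}
The variable $2kZ_k$ has mean $q^k+(q\Gamma)^k$ and variance at most $4kq^k$.
The other terms of $X_k$ have total mean at most $\sum_{\ell\le k/2}2q^\ell\le4q^{k/2}$.
Thus $\E|X_k-q^k-(q\Gamma)^k|\le(2\sqrt k+4)q^{k/2}$, and $g$ is almost surely analytic in $D$.

Near zero, $f_N(t)=\exp(-\sum_k t^k\Tr B^k/k)$.
Each $a_k$ is therefore a fixed polynomial in $\Tr B,\dots,\Tr B^k$, and by (\ref{traces}) the coefficients of $f_N$ converge jointly in law to those of $F$.
By Montel's and Prokhorov's theorems, it remains to show that $\max_{|t|\le\rho}|f_N(t)|$ is bounded in probability for each $0<\rho<q^{-1/2}$.

Choose $\rho<R<q^{-1/2}$ and apply (\ref{key}) with $s=R^2$.
It gives
\begin{align}
\E\sum_{k\le\delta N}|a_k|\rho^k\le\frac{\sqrt C}{R^2(1-\rho/R)} .\label{head}
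\end{align}

A crude estimate suffices for the other coefficients.
For every $z\in\mathbb C$ and $n\ge1$,
\begin{align}
\log|1-z|+\operatorname{Re}\sum_{k=1}^{n-1}\frac{z^k}{k}\le n|z|^n .\label{weier}
\end{align}
For $|z|\le1$, this follows from Weierstrass's inequality $|1-(1-z)\exp(\sum_{k=1}^{n-1}z^k/k)|\le|z|^n$ (Lemma~15.8 of \cite{Rudin}).
For $|z|>1$, each of the $n$ terms on the left is at most $|z|^n$.

Take $n$ even.
The eigenvalues $\beta$ of $B$ are real or of modulus $\sqrt q$, so $\sum_\beta|\beta|^n\le\Tr B^n+2cNq^{n/2}$.
Summing (\ref{weier}) over $z=\beta t$ yields
\begin{align}
\max_{|t|=R}\log|f_N(t)|\le n\sum_{k=1}^n\Tr B^k+2cn(\sqrt qR)^nN .
\end{align}
Fix $n$ so large that $2cn(\sqrt qR)^n<\delta\log(R/\rho)$.
The sum of traces is bounded in probability by (\ref{traces}).
Cauchy's estimate now gives
\begin{align}
\sum_{k>\delta N}|a_k|\rho^k\le\frac{(\rho/R)^{\delta N}}{1-\rho/R}\max_{|t|=R}|f_N(t)|\to0
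\end{align}
in probability.
Together with (\ref{head}), this proves the lemma.
\end{pf}

Although $F$ is random, its zeros in $D$ are not.
They are $1/q$ and, if $|\Gamma|>q^{-1/2}$, the point $1/(q\Gamma)$.
By Skorokhod's representation we may take the convergence in Lemma~\ref{limit} to be almost sure.
Hurwitz's theorem and (\ref{IB}) then give the following.

\begin{lemma}\label{outliers}
For every sufficiently small $\varepsilon>0$, whp the eigenvalues of $A$ with $|\mu|>2\sqrt q+\varepsilon$, counted with multiplicity, are $c$ and, if $|\Gamma|>q^{-1/2}$, exactly one more, which lies within $\varepsilon$ of $q\Gamma+1/\Gamma$.
\end{lemma}

The Alon--Boppana bound \cite{Nilli} states that $\mu_2\ge2\sqrt q-o(1)$ for every sequence of $c$-regular graphs of growing size.
Hence, in probability,
\begin{align}
\mu_2\to\mu_*:=\begin{cases}q\Gamma+1/\Gamma&(\Gamma>q^{-1/2}),\\ 2\sqrt q&(\Gamma\le q^{-1/2}).\end{cases}
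\end{align}
Since $c-q\Gamma-1/\Gamma=(1-\Gamma)(q-1/\Gamma)$, this proves the eigenvalue claims of Theorem~\ref{main}.

\section{Overlap with the planted partition}\label{Overlap}

We return to simple graphs.
The overlap is the mass of an atom of a spectral measure, and the moments of that measure are local quantities, as in \cite{BMR}.
Define polynomials $P_k$ by
\begin{align}
\sum_{k\ge0}P_k(\mu)t^k=\frac{1-t^2}{1-\mu t+qt^2}.\label{gen}
\end{align}
Equivalently, $P_0=1$, $P_1=\mu$, $P_2=\mu^2-c$, and $P_{k+1}=\mu P_k-qP_{k-1}$ for $k\ge2$.
This is the recursion for non-backtracking walks, so $P_k(A)_{uv}$ counts those of length $k$ from $u$ to $v$.

Let $\nu_N$ be the probability measure on $[-c,c]$ with $\int\varphi\,d\nu_N=\sigma^\tp\varphi(A)\sigma/N$.
The two limiting values of $\sigma$ form an eigenvector of $T$ with eigenvalue $\Gamma$.
Lemma~\ref{local}(b) therefore gives, in probability,
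\begin{align}
\int P_k\,d\nu_N\to cq^{k-1}\Gamma^k\qquad(k\ge1).\label{moments}
\end{align}
The $P_k$ span all polynomials, so $\nu_N$ converges weakly in probability to a deterministic measure $\nu$.
Since $\sigma\perp\mathbf 1$ and $\mu_2\to\mu_*$, this measure is supported on $[-c,\mu_*]$.
Summing (\ref{gen}) and (\ref{moments}), we obtain for small $t$
\begin{align}
\int\frac{d\nu(\mu)}{1-\mu t+qt^2}=\frac{1+\Gamma t}{(1-t^2)(1-q\Gamma t)} .\label{stieltjes}
\end{align}

Let $t_*$ be the smaller zero of $1-\mu_*t+qt^2$.
Both sides of (\ref{stieltjes}) are analytic on $(0,t_*)$, so they agree there.
Multiply by $1-\mu_*t+qt^2$ and let $t\uparrow t_*$.
The integrand lies in $[0,1]$ and tends to the indicator of $\mu=\mu_*$.
Thus
\begin{align}
\nu(\{\mu_*\})=\lim_{t\uparrow t_*}\frac{(1-\mu_*t+qt^2)(1+\Gamma t)}{(1-t^2)(1-q\Gamma t)} .\label{atom}
\end{align}

Suppose that $\Gamma>q^{-1/2}$.
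Then $1-\mu_*t+qt^2=(1-q\Gamma t)(1-t/\Gamma)$ and $t_*=1/(q\Gamma)$, so (\ref{atom}) equals $w$.
By Lemma~\ref{outliers}, $\nu$ is supported on the band and the point $\mu_*$.
The same lemma shows that, for small $\varepsilon$, whp $x$ spans the part of $\mathbf 1^\perp$ with eigenvalues in $[\mu_*-\varepsilon,c]$.
Hence $(\sigma^\tp x/N)^2=\nu_N([\mu_*-\varepsilon,c])\to w$.

Suppose that $\Gamma\le q^{-1/2}$.
Then $1-\mu_*t+qt^2=(1-\sqrt q\,t)^2$ and $1-q\Gamma t\ge1-\sqrt q\,t$, so (\ref{atom}) is zero.
For each $\varepsilon>0$, whp
\begin{align}
(\sigma^\tp x/N)^2\le\nu_N([\mu_*-\varepsilon,c])\le\nu([\mu_*-\varepsilon,c])+\varepsilon ,
\end{align}
and the right side tends to zero with $\varepsilon$.
This completes the proof of Theorem~\ref{main}.

\section{Summary}\label{Summary}

We have proved the replica formulas of \cite{KK} for two-block random regular graphs.
The essential estimate is (\ref{key}), which comes from one exchange of half-edges and one first-moment count.
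The modules affect the limit $F$ only through the means of the short-cycle counts.
These supply the factor $1-q\Gamma t$, and the detectability threshold is the point where its zero enters $D$.
With a single module, the argument of Secs.~\ref{Cancel} and \ref{Eigenvalue} proves Friedman's theorem.

Theorem~\ref{main} measures correlation by the module means of $x$, as the replica calculation does.
The appendices pass to the partition by signs.
Above the threshold, it is correlated with the planted one for all module sizes.
For equal modules and $|\Gamma|\le q^{-1/2}$, it classifies half of the vertices correctly, as does every other method.
For unequal modules below the threshold, we assert only the vanishing of the means.

\appendix

\section{Eigenvector elements in the detectable region}\label{AppA}

Let $\Gamma>q^{-1/2}$.
We show that the empirical distribution of $x$ on each module converges, and that the limiting fraction of positive elements is strictly larger in $V_1$ than in $V_2$.

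On the broadcast tree, give each vertex $u$ the limiting value $\sigma_u$ of $\sigma$ for its type.
The variables
\begin{align}
W_k=\frac{1}{cq^{k-1}\Gamma^k}\sum_{u\text{ at depth }k}\sigma_u\qquad(k\ge1)
\end{align}
form the Kesten--Stigum martingale \cite{KS}, which is also used in \cite{Bowen}.
Put $Q_k=P_k/(cq^{k-1}\Gamma^k)$.
By Lemma~\ref{local}(b), the empirical distribution of $Q_k(A)\sigma$ on $V_r$ converges to the law of $W_k$ with root type $r$.

Apply Cauchy's estimate to (\ref{gen}) on a circle of radius between $1/(q\Gamma)$ and $q^{-1/2}$.
It shows that $Q_k\to0$ uniformly on the band.
Since $\int Q_k\,d\nu=1$, it follows that $Q_k(\mu_*)\to1/w$.
With the root type drawn from $(p_1,p_2)$, we get $\E W_k^2=\int Q_k^2\,d\nu\to1/w$.
The martingale therefore converges in $L^2$, and we write $W^{(r)}$ for its limit when the root has type $r$.

Expanding $\sigma$ in eigenvectors of $A$ gives
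\begin{align}
\frac1N\Bigl\|Q_k(A)\sigma-\frac{x}{\sqrt w}\Bigr\|^2\le\Bigl(Q_k(\mu_2)\frac{\sigma^\tp x}{N}-\frac1{\sqrt w}\Bigr)^2+\max_{j\ge3}Q_k(\mu_j)^2 .
\end{align}
By Theorem~\ref{main} and Lemma~\ref{outliers}, the right side vanishes in probability as $N\to\infty$ and then $k\to\infty$.
Hence \textit{the empirical distribution of $x$ on $V_r$ converges in probability to the law of $\sqrt w\,W^{(r)}$}.

Let $U_r$ be the limit of $(q\Gamma)^{-k}\sum\sigma_u$, summed over the $k$th generation below a nonroot vertex of type $r$.
Let $Y_r$ be the mixture of $U_1$ and $U_2$ with weights $T_{r1}$ and $T_{r2}$.
With independent copies $Y_{r,i}$, we have in law
\begin{align}
U_r=\frac{Y_{r,1}+\dots+Y_{r,q}}{q\Gamma},\qquad W^{(r)}=\frac{Y_{r,1}+\dots+Y_{r,c}}{c\,\Gamma}.\label{cavity}
\end{align}
Up to scale, this is the saddle-point recursion of \cite{KK} with constant variances.

For the claim about signs, it suffices to show that $W^{(r)}$ has no atom at zero and that $\PP(W^{(1)}>0)>\PP(W^{(2)}>0)$.
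This is immediate for $\Gamma=1$, so let $\Gamma<1$.
All entries of $T$ are then positive, and $Y_1$ and $Y_2$ have a common support.
Since $\E U_1>0>\E U_2$, it contains points $a>0>b$.
Iterating (\ref{cavity}) shows that it contains $[ja+(q^n-j)b]/(q\Gamma)^n$ for all $n$ and $0\le j\le q^n$.
These points are dense, so the support is $\mathbb R$.

Suppose that $Y_1$ or $Y_2$ has an atom, and let $\alpha$ be the largest mass of such an atom.
Only finitely many points carry mass $\alpha$.
Adding an independent variable of full support therefore leaves only atoms of mass less than $\alpha$.
By (\ref{cavity}) this applies to $U_1$ and $U_2$, and hence to their mixtures $Y_1$ and $Y_2$, a contradiction.
So $Y_r$ and $W^{(r)}$ have no atoms.

Finally, let each child copy its parent with probability $\Gamma$, and otherwise draw its type from $(p_1,p_2)$.
This couples the two broadcasts so that $Y_1\ge Y_2$, with different means.
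The function $y\mapsto\PP(y+Y_{2,2}+\dots+Y_{2,c}>0)$ is strictly increasing, by full support.
Hence
\begin{align}
\PP(W^{(1)}>0)\ge\PP(Y_{1,1}+Y_{2,2}+\dots+Y_{2,c}>0)>\PP(W^{(2)}>0).
\end{align}

\section{Correctly classified vertices in the undetectable region}\label{AppB}

Let $N_1=N_2$ and $|\Gamma|\le q^{-1/2}$.
Choose the planted bisection $\sigma\in\{\pm1\}^N$ uniformly, so that the vertex names reveal nothing.
We show that \textit{$\tau^\tp\sigma/N\to0$ in probability for every $\tau\in\{\pm1\}^N$ computed from the graph}, and in particular for the signs of $x$.
The argument is a second-moment calculation of the kind used in \cite{MNS,BMNN}, and in \cite{CLMS} for disassortative regular graphs.

We may work in the pairing model.
Let $\E_0$ be the average over all perfect matchings.
Call a bisection \textit{admissible} for $M$ if it cuts exactly $m$ edges.
Let $Z$ count the admissible bisections, and let $Z_\varepsilon$ count those with $|\tau^\tp\sigma|\ge\varepsilon N$.
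The planted pair $(\sigma,M)$ is uniform among the admissible pairs, so
\begin{align}
\PP(|\tau^\tp\sigma|\ge\varepsilon N)=\E_0Z_\varepsilon/\E_0Z .
\end{align}

For fixed $M$, draw $\sigma,\sigma'$ independently from these $Z_\varepsilon$ bisections, and put $\Sigma=\E\sigma\sigma^\tp$.
Then $\E(\sigma^\tp\sigma')^2=\Tr\Sigma^2\ge(\tau^\tp\Sigma\tau/N)^2\ge\varepsilon^4N^2$.
Consequently $Z_\varepsilon^2\le2\varepsilon^{-4}Z'$, where $Z'$ counts the ordered pairs of admissible bisections with $|\sigma^\tp\sigma'|\ge\varepsilon^2N/2$.
By the Cauchy--Schwarz inequality, it suffices to prove that $\E_0Z'/(\E_0Z)^2\to0$.

For a labeling of the vertices by a fixed finite alphabet, let $\pi$ be the empirical law of the labels at the two ends of a directed edge.
Write $\bar\pi$ for its marginal and $S$ for entropy.
Up to polynomial factors, Stirling's formula gives $e^{NS(\bar\pi)}$ labelings, $e^{cN[S(\pi)-S(\bar\pi)]}$ ways to tell each half-edge the label of its partner, and probability $e^{-cNS(\pi)/2}$ that the matching complies.
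The expected number of labelings with a given feasible $\pi$ is thus $\exp\{N[\frac c2S(\pi)-qS(\bar\pi)]+O(\log N)\}$.

For one admissible bisection, this law tends to $\pi_0(a,b)=(1+\Gamma ab)/4$.
For a pair with $\sigma^\tp\sigma'=\alpha N$, we have $\bar\pi(a,a')=(1+\alpha aa')/4$.
Its entropy is $2\log2-d(\alpha)$, where $d(\alpha)=\E[(1+\alpha\xi)\log(1+\alpha\xi)]$ for a uniform sign $\xi$.
There are polynomially many possible $\pi$.
By compactness and continuity of entropy, it is enough to prove
\begin{align}
2S(\pi_0)-S(\pi)>\frac{2q}{c}\,d(\alpha)\label{entropy}
\end{align}
for every symmetric coupling $\pi$ of two copies of $\pi_0$ with $\alpha\ne0$.

The left side of (\ref{entropy}) is the relative entropy of $\pi$ with respect to $\pi_0\otimes\pi_0$.
Let $\xi_1,\xi_2$ be the products of the two labels at the two ends of the edge.
They have mean $\alpha$ under $\pi$.
Under $\pi_0\otimes\pi_0$ they have mean zero and correlation $\Gamma^2\le1/q$.
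Put $\theta=c/q\in(1,2)$, and write $(1+\alpha\xi)^{1/\theta}=u(1+y\xi)$ for $\xi=\pm1$, with $u>0$ and $0<|y|\le1$.
The Gibbs variational inequality, with test function $\theta^{-1}\sum_i\log(1+\alpha\xi_i)$, bounds the relative entropy below by
\begin{align}
\frac2\theta\,d(\alpha)-\log\bigl[u^2(1+y^2/q)\bigr].
\end{align}
The argument of the logarithm is less than one, by the usual proof of Bonami's two-point inequality \cite{Bonami}.
Indeed, the coefficients $\binom{\theta}{2j}$ are nonnegative and $\theta-1=1/q$, so
\begin{align}
u^{-\theta}=\E(1+y\xi)^\theta=\sum_{j\ge0}\binom{\theta}{2j}y^{2j}\ge1+\frac{\theta y^2}{2q}>(1+y^2/q)^{\theta/2}.
\end{align}
This proves (\ref{entropy}), including at the critical point.

\begin{thebibliography}{99}
\bibitem{KK} T. Kawamoto and Y. Kabashima, \textit{Limitations in the spectral method for graph partitioning: Detectability threshold and localization of eigenvectors}, arXiv:1502.06775.
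\bibitem{Friedman} J. Friedman, \textit{A proof of Alon's second eigenvalue conjecture and related problems}, Mem. Amer. Math. Soc. \textbf{195}, no. 910 (2008).
\bibitem{Bordenave} C. Bordenave, \textit{A new proof of Friedman's second eigenvalue theorem and its extension to random lifts}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{53}, 1393 (2020).
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, \textit{A new approach to strong convergence}, arXiv:2405.16026.
\bibitem{BMR} J. Banks, S. Mohanty, and P. Raghavendra, \textit{Local statistics, semidefinite programming, and community detection}, in Proc. SODA (2021).
\bibitem{Bowen} L. Bowen, \textit{Strong convergence of the degree regular block model by the polynomial method}, arXiv:2612.17118.
\bibitem{BCG} C. Bordenave, D. Chafa\"{\i}, and D. Garc\'{\i}a-Zelada, \textit{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Relat. Fields \textbf{182}, 1163 (2022).
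\bibitem{Coste} S. Coste, \textit{Sparse matrices: convergence of the characteristic polynomial seen from infinity}, arXiv:2106.00593.
\bibitem{CLZ} S. Coste, G. Lambert, and Y. Zhu, \textit{The characteristic polynomial of sums of random permutations and regular digraphs}, arXiv:2204.00524.
\bibitem{Bollobas} B. Bollob\'as, Eur. J. Combin. \textbf{1}, 311 (1980).
\bibitem{Bass} H. Bass, Int. J. Math. \textbf{3}, 717 (1992).
\bibitem{Rudin} W. Rudin, \textit{Real and Complex Analysis}, 3rd ed. (McGraw-Hill, 1987).
\bibitem{Nilli} A. Nilli, Discrete Math. \textbf{91}, 207 (1991).
\bibitem{KS} H. Kesten and B. P. Stigum, Ann. Math. Statist. \textbf{37}, 1463 (1966).
\bibitem{MNS} E. Mossel, J. Neeman, and A. Sly, Probab. Theory Relat. Fields \textbf{162}, 431 (2015).
\bibitem{BMNN} J. Banks, C. Moore, J. Neeman, and P. Netrapalli, \textit{Information-theoretic thresholds for community detection in sparse networks}, arXiv:1607.01760.
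\bibitem{CLMS} A. Coja-Oghlan, P. Loick, B. F. Mezei, and G. B. Sorkin, \textit{The Ising antiferromagnet and max cut on random regular graphs}, arXiv:2009.10483.
\bibitem{Bonami} A. Bonami, Ann. Inst. Fourier \textbf{20}(2), 335 (1970).
\end{thebibliography}

\end{document}
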